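# GSLR: A Group Sparse Low-Rank Quaternion Model for Color Image Inpainting with Sharp Sample Complexity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many inpainting models add a nonconvex rank surrogate to a sparsity penalty on cosine coefficients. We determine how many random pixels such models need. Consider a well-conditioned, incoherent $n\times n$ image of rank $r$ with $s$ active frequencies in each direction. With an entrywise sparsity penalty, about $\min\{s^2,rn\}$ pixels are necessary in general, however nonconvex the surrogates are. The two priors then do no better than the better one alone. We therefore study a group sparse low-rank (GSLR) model, which combines a Schatten-$p$ penalty, $\ell_q$ penalties on rows and columns, and a bound on the pixel values. For all $p,q\in(0,1]$ and all $r\le s\le n$, we find the sample complexity of its global minimizers up to logarithmic factors. Exact and stable recovery holds at the optimal order $rs$, for all dimensions, if and only if
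$$\frac{p}{2-p}+\frac{2q}{2-q}\le 1 .$$
For equal exponents the threshold is $p=1/2$.

**Key words**: Color image inpainting, Simultaneously structured models, Schatten quasi-norm, Sample complexity.

## 1 Introduction

Low rank and sparsity are two standard priors for filling in missing pixels. An incoherent $n\times n$ matrix of rank $r$ can be recovered from about $rn$ random entries [4, 5]. An image with $N$ nonzero coefficients under the discrete cosine transform (DCT) can be recovered from about $N$ random pixels [7]. Here and below, "about" ignores logarithmic factors.

Regular textures have both properties, which led Liang et al. [2] to penalize both. For color images, Chen et al. [3] applied nonconvex rank surrogates to quaternion matrices. The SLRQA model of Deng, Su and Huang [1] joins these ideas and performs well in experiments.

The analysis in [1] concerns convergence of an algorithm to a stationary point. It leaves open whether the solution of the model is the true image, and whether two priors need fewer pixels than one. The possible gain is large. If the coefficient matrix has rank $r$ and is supported on an $s\times s$ submatrix, it has on the order of $rs$ degrees of freedom, while the single priors need about $rn$ and $s^2$ pixels. We determine when this gain is attained.

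### 1.1 A group sparse quaternion model

Let $\Phi,\Psi\in\mathbb R^{n\times n}$ satisfy $\Phi^T\Phi=\Psi^T\Psi=nI$ and have entries of modulus at most $\sqrt2$. The scaled DCT and Hadamard matrices are examples. Denote their rows by $\varphi_i^T$ and $\psi_j^T$. A coefficient matrix $W\in\mathbb H^{n\times n}$ represents the image $\Phi W\Psi^T$, whose value at the pixel $x=(i,j)$ is
$$W[x]=\varphi_i^TW\psi_j .$$
The quaternion DCT has an additional unit scalar factor, which affects none of the penalties below.

We observe an image with coefficient matrix $W_0$ on a set $\Omega$ of pixels. The noise-free inpainting model of [1] has the form
$$\min_W\ \sum_i f(\sigma_i(W))+\lambda\sum_{a,b}g(|W_{ab}|)\qquad\text{s.t.}\quad W[x]=W_0[x]\ \ (x\in\Omega),\tag{1}$$
where $f$ is a rank surrogate and $g$ promotes sparsity.

The GSLR model differs from (1) in two ways. It penalizes whole rows and columns, and it bounds the amplitude of the image. For $p,q\in(0,1]$ put
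$$P(W)=\frac1r\sum_i\big(\sqrt r\,\sigma_i(W)\big)^p,\quad Q_1(W)=\frac1s\sum_a\big(\sqrt s\,\|W_{a,:}\|\big)^q,\quad Q_2(W)=\frac1s\sum_b\big(\sqrt s\,\|W_{:,b}\|\big)^q .$$
The model is
$$\begin{aligned}\min_W\quad &J(W):=P(W)+\lambda\big(Q_1(W)+Q_2(W)\big)\\ \text{s.t.}\quad &W[x]=W_0[x]\ \ (x\in\Omega),\qquad \max_x|W[x]|\le B.\end{aligned}\tag{2}$$
The factors involving $r$ and $s$ only fix the scale of the single weight $\lambda$. No rank or support constraint is imposed.

To describe the number of pixels that (2) needs, set
$$\alpha=\frac p{2-p},\qquad \beta=\frac q{2-q},\qquad \rho_t=rt^{\alpha},\qquad k_t=\min\{n,st^{\beta}\},$$
and define
$$M=\max_{t\ge1}M(t),\qquad M(t)=\min\left\{\frac{k_t^2}{t},\ \max\Big\{\frac{k_t\rho_t}{t},\ k_t\sqrt{\frac{\rho_t}{t}}\Big\}\right\}.\tag{3}$$
Note that $M\ge M(1)=rs$.

The parameter $t$ indexes competitors of $W_0$. A matrix with $1/t$ of the energy of $W_0$ can have rank $\rho_t$ and $k_t$ nonzero rows and columns at no greater cost. We will see that such a matrix can fit about $M(t)$ pixels.

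### 1.2 Related work

**Convex combinations of penalties.** Oymak et al. [9] showed that a combination of norms needs, in order, as many measurements as the best single norm. For sparse low-rank matrices this gives the barrier $\min\{s^2,rn\}$ with the $\ell_1$ norm, and $rn$ with row and column norms. They also showed that minimizing the rank and the numbers of nonzero rows and columns succeeds with $O(rs\log n)$ Gaussian measurements. These results concern the two ends of the range of exponents.

**Nonconvex recovery.** Guarantees at or near the order $rs$ are known for rank- and support-constrained least squares [10], for sparse power factorization with a suitable initialization [11], and for global minimizers of factorized functionals [12]. Kümmerle and Maly [13] combine logarithmic surrogates for rank and row sparsity, and prove local quadratic convergence of a reweighted least squares method.

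These works rely on restricted isometry or injectivity properties, which pixel sampling does not have at $rs$ samples. For example, under the Hadamard transform, a rank-one image with $s\times s$ coefficients can occupy only a fraction $s^{-2}$ of the pixels.

**Completion and amplitude bounds.** Quaternion matrix completion with the nuclear norm is analyzed in [6]. Amplitude constraints were used by Negahban and Wainwright [14] for approximate matrix completion. Lee et al. [15] used a similar flatness constraint for sparse blind deconvolution.

Our proofs also borrow the tangent space decomposition of [4], a curvature estimate of the type used in [16], Maurey's method of random sparsification, and the iterative correction of Gross's golfing scheme [5]. We know of no earlier determination of the sample complexity of (2) for nonconvex exponents.

### 1.3 Contribution

The results hold for uniformly random pixels under Assumption 3.1.

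- **Sharp sample complexity.** About $M$ pixels suffice for $W_0$ to be the unique minimizer of (2), and recovery is stable under noise (Theorem 4.1 and Corollary 4.1). With fewer pixels, every weight $\lambda$ fails (Theorem 4.2).

- **The required degree of nonconvexity.** We have $M=rs$ for all dimensions exactly when $\alpha+2\beta\le1$. Otherwise the loss can be a power of $s$ (Corollary 4.2).

- **A barrier for entrywise sparsity.** Model (1) needs about $\min\{s^2,rn\}$ pixels when the active block is filled with comparable entries (Theorem 4.3). Once $r$ exceeds a polylogarithmic size, this holds even for the rank function combined with the number of nonzero entries.

All statements concern global minimizers. We do not claim a polynomial-time algorithm.

### 1.4 Organization

Section 2 collects notation and known inequalities. Section 3 describes the sampling model and the assumptions. Section 4 proves the upper and lower bounds. Section 5 gives two examples, and Section 6 concludes.

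## 2 Preliminaries

We use the real inner product $\langle A,Z\rangle=\operatorname{Re}\operatorname{tr}(A^*Z)$ on quaternion matrices. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Vectors carry the Euclidean norm. The pixel norms are
$$\|W\|_{L_1}=n^{-2}\sum_x|W[x]|,\qquad \|W\|_{L_\infty}=\max_x|W[x]| .$$
Parseval's identity reads $\|W\|_F^2=n^{-2}\sum_x|W[x]|^2$. Hence
$$\|W\|_{L_1}\le\|W\|_F,\qquad |\langle A,Z\rangle|\le\|A\|_{L_\infty}\|Z\|_{L_1}.$$

Quaternion matrices have singular value decompositions, and the complex adjoint of a quaternion matrix has the same singular values, each repeated twice [17]. The following facts therefore carry over from complex matrices [18]:

- the min-max principle;
- the bounds $|\langle A,Z\rangle|\le\|A\|\|Z\|_*$ and $\|AZ\|_*\le\|A\|_F\|Z\|_F$;
- Mirsky's inequality $\sum_i(\sigma_i(A)-\sigma_i(Z))^2\le\|A-Z\|_F^2$;
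- subadditivity of $A\mapsto\sum_i\sigma_i(A)^p$ for $0<p\le1$.

In particular $P,Q_1,Q_2$ are subadditive. If $Z$ has rank at most $\rho$ and at most $k$ nonzero rows and columns, Hölder's inequality gives
$$P(Z)\le(\rho/r)^{1-p/2}\|Z\|_F^p,\qquad Q_1(Z),\,Q_2(Z)\le(k/s)^{1-q/2}\|Z\|_F^q.\tag{4}$$
For $z_1\ge z_2\ge\dots\ge0$ and $0<\gamma\le1$, Stechkin's inequality [8, Chapter 2] states that
$$\Big(\sum_{i>k}z_i^2\Big)^{1/2}\le k^{1/2-1/\gamma}\Big(\sum_iz_i^\gamma\Big)^{1/\gamma}.\tag{5}$$

Throughout, $n\ge3$ and $L=\log n$. The letter $C$ denotes constants that depend at most on $p$ and $q$. We need two probabilistic results.

**Theorem 2.1 (Bernstein inequality [19]).** *Let $Z_1,\dots,Z_\ell$ be i.i.d. vectors in a Euclidean space with $\mathbb E\|Z_1\|^2\le v$ and $\|Z_1\|\le R$. With probability at least $1-n^{-6}$,*
$$\Big\|\frac1\ell\sum_lZ_l-\mathbb EZ_1\Big\|\le C\Big(\sqrt{\frac{vL}{\ell}}+\frac{RL}{\ell}\Big).$$

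**Theorem 2.2 (Bounded orthonormal systems [7], [8, Theorem 12.32]).** *Let $z_1,\dots,z_\ell$, with $\ell\le n^2$, be i.i.d. vectors in $\mathbb R^n$ or $\mathbb R^{2n}$ with $\mathbb Ez_1z_1^T=I$ and entries bounded by $\sqrt2$. Let $0<\delta<1$ and $\ell\ge C\delta^{-2}kL^4$. With probability at least $1-n^{-6}$, every principal submatrix of order at most $k$ of $\ell^{-1}\sum_lz_lz_l^T-I$ has spectral norm at most $\delta$.*

## 3 Sampling framework

The pixels $x_l=(i_l,j_l)$, $l=1,\dots,m$, are independent and uniformly distributed, with $1\le m\le n^2$. We put $\Omega=\{x_1,\dots,x_m\}$.

Normalize $\|W_0\|_F=1$, and let $W_0=U\Sigma V^*$ be a compact singular value decomposition with singular values $\sigma_1\ge\dots\ge\sigma_r>0$. The nonzero rows and columns of $W_0$ are indexed by unknown sets $S_1$ and $S_2$, each of size $s$. Let $R_1$ and $R_2$ be the diagonal matrices of its row norms and column norms. Define
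$$G_0=r^{p/2-1}U\Sigma^{p-1}V^*,\qquad G_1=s^{q/2-1}R_1^{q-2}W_0,\qquad G_2=s^{q/2-1}W_0R_2^{q-2},$$
where powers act only on nonzero diagonal entries. Up to the factors $p$ and $q$, these are the gradients of the nonzero terms of the three penalties at $W_0$.

**Assumption 3.1.** There is a number $\mu\ge2$ with the following properties.

- **A1** We have $\sigma_r\ge1/(\mu\sqrt r)$, and each nonzero row and column of $W_0$ has norm at least $1/(\mu\sqrt s)$.
- **A2** For all $i,j$, we have $\|U^*\varphi_i\|\le\mu\sqrt r$ and $\|V^*\psi_j\|\le\mu\sqrt r$.
- **A3** The matrices $G_0,G_1,G_2$ have $L_\infty$ norm at most $\mu$.
- **A4** The number $B_0:=\|W_0\|_{L_\infty}$ satisfies $2B_0\le B\le\mu$.

Condition A1 is a conditioning requirement. Conditions A2 and A3 correspond to the two incoherence conditions of [4]. If the singular values are equal, and so are the nonzero row and column norms, then $G_0=G_1=G_2=W_0$ and A3 follows from A4.

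The assumption holds for typical sign patterns. Suppose that $\bar W$ has unit norm and satisfies A1 with constant $\mu_0$. Let $W_0$ be obtained by multiplying its rows and columns by independent random signs. Then $U^*\varphi_i$ and $V^*\psi_j$ are Rademacher sums with second moment at most $2r$. Each pixel of $W_0,G_0,G_1,G_2$ is a decoupled Rademacher chaos of order two with second moment at most $4\mu_0^2$. The Khintchine–Kahane inequality [20] and a union bound give Assumption 3.1 with $B=\mu=C\mu_0L$, with probability at least $1-1/n$.

For any $r\le s\le n$ we may take
$$\bar W_{ab}=s^{-1}e^{2\pi\mathbf i\,ab/r}\,\mathbf j\quad(1\le a,b\le s),\qquad \bar W_{ab}=0\ \text{ otherwise}.\tag{6}$$
This pure quaternion matrix has rank $r$, satisfies A1 with $\mu_0=2$, and has $s^2$ entries of modulus $1/s$. Thus every triple $(r,s,n)$ is realized with $\mu=O(\log n)$.

Put $\Lambda=\mu L\ge2$. **We write $X\lesssim Y$ if $X\le\Lambda^CY$.** By A1 and (4),
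$$\mu^{-1}\le P(W_0),\ Q_1(W_0),\ Q_2(W_0)\le1.\tag{7}$$

One may also require $W$ to be a pure quaternion matrix in (1) and (2). The results are unchanged, because the competitors constructed below are pure whenever $W_0$ is.

## 4 Sample complexity analysis

Assumption 3.1 is in force throughout this section.

### 4.1 Exact recovery for GSLR

Fix $\lambda\in[1/\mu,\mu]$ and let
$$\mathcal D=\{W:\ \|W\|_{L_\infty}\le B,\ J(W)\le J(W_0)\}.$$
An error $W-W_0$ may be concentrated on very few pixels, so we measure it in $L_1$. The aim is to bound every part of it linearly in that norm.

Lemma 4.1 does this for the parts of the penalties that vanish at $W_0$, namely
$$\tau_0=\frac1r\sum_{i>r}(\sqrt r\,\sigma_i(W))^p,\quad \tau_1=\frac1s\sum_{a\notin S_1}(\sqrt s\,\|W_{a,:}\|)^q,\quad \tau_2=\frac1s\sum_{b\notin S_2}(\sqrt s\,\|W_{:,b}\|)^q .$$

**Lemma 4.1 (Tail bound).** *Let $\|W\|_{L_\infty}\le B$, $H=W-W_0$ and $\eta=\|H\|_{L_1}$. Then $\eta\le2\mu$ and $\|H\|_F^2\le2\mu\eta$. Moreover,*
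$$J(W)-J(W_0)\ge\tau_0+\lambda(\tau_1+\tau_2)-3(1+2\lambda)\mu^3\eta,\tag{8}$$
*and this inequality is valid for every $\lambda>0$. In particular, $\tau_0+\tau_1+\tau_2\lesssim\eta$ on $\mathcal D$.*

*Proof.* The first two bounds follow from $\|H\|_{L_\infty}\le2\mu$.

For $0<\gamma\le1$, $u>0$ and $v\in\mathbb R$, we claim that
$$(v_+)^\gamma\ge u^\gamma+\gamma u^{\gamma-1}(v-u)-u^{\gamma-2}(v-u)^2.\tag{9}$$
By scaling, take $u=1$ and $v=1+z$. If $z\le-1$, the right side is negative. If $z>-1$, Bernoulli's inequality gives
$$(1+z)^\gamma\ge\frac{1+z}{1+(1-\gamma)z}\ge(1+z)(1-(1-\gamma)z)\ge1+\gamma z-z^2 .$$

For $a\in S_1$, apply (9) with $u=\|(W_0)_{a,:}\|$ and $v=\langle (W_0)_{a,:},W_{a,:}\rangle/u$. Here $v_+\le\|W_{a,:}\|$ and $|v-u|\le\|H_{a,:}\|$. Summing over $a$ and using A1 gives
$$Q_1(W)\ge Q_1(W_0)+q\langle G_1,H\rangle-\mu^2\|H\|_F^2+\tau_1 .$$
The same argument applies to $Q_2$.

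For $P$, we follow the proof of Klein's trace inequality. Let $A$ be the Hermitian part of $U^*WV$. Let $\nu_1\ge\dots\ge\nu_r$ be its eigenvalues, with orthonormal eigenvectors $z_1,\dots,z_r$. Every unit vector $z$ in the span of $z_1,\dots,z_j$ satisfies $\|WVz\|\ge z^*Az\ge\nu_j$. Hence $\sigma_j(W)\ge(\nu_j)_+$.

The numbers $c_{ij}=|z_j(i)|^2$ form a doubly stochastic matrix, and
$$\sum_jc_{ij}(\nu_j-\sigma_i)=\operatorname{Re}(U^*HV)_{ii},\qquad \sum_{i,j}c_{ij}(\nu_j-\sigma_i)^2=\|A-\Sigma\|_F^2\le\|H\|_F^2 .$$
Apply (9) with $u=\sigma_i$ and $v=\nu_j$, multiply by $r^{p/2-1}c_{ij}$, and sum. This gives
$$P(W)\ge P(W_0)+p\langle G_0,H\rangle-\mu^2\|H\|_F^2+\tau_0 .$$

By A3, each of the three inner products is at most $\mu\eta$ in absolute value. Adding the three estimates proves (8). ∎

Lemma 4.2 splits the error into a part close to the support and singular spaces of $W_0$, and one part for each scale $t$ in (3). Write $P_U=UU^*$ and $P_V=VV^*$.

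**Lemma 4.2 (Decomposition of the error).** *Let $W\in\mathcal D$, $H=W-W_0$ and $\eta=\|H\|_{L_1}$. Then $H=E+\sum_tZ_t$, where $t$ runs over at most $CL$ of the numbers $1,2,4,\dots$, and the following hold.*

1. *The matrix $Z_t$ has rank at most $9\rho_t$ and at most $9k_t$ nonzero rows and columns, and $\|Z_t\|_F\lesssim\eta/\sqrt t$.*
2. *The matrix $E$ is supported on a submatrix of size at most $2s\times2s$ that contains $S_1\times S_2$, and*
$$\|E\|_{L_1}\lesssim\eta,\qquad \sum_{a\notin S_1}\|E_{a,:}\|+\sum_{b\notin S_2}\|E_{:,b}\|\lesssim\sqrt s\,\eta .$$
3. *We have $\|(I-P_U)E(I-P_V)\|_*\lesssim\sqrt r\,\eta$.*

*Proof.* For $t\ge1$, define $W^{[t]}$ as follows. Truncate the singular value decomposition of $W$ after $r+\lceil rt^\alpha\rceil$ terms. In the result, keep only the rows indexed by $S_1$ and by the $\lceil st^\beta\rceil$ largest other rows of $W$, or all rows if there are fewer. Treat the columns in the same way.

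Then $W^{[t]}$ has rank at most $3\rho_t$ and at most $3k_t$ nonzero rows and columns. Also $\sigma_i(W^{[t]})\le\sigma_i(W)$ for all $i$. Since $\alpha(1/p-1/2)=\beta(1/q-1/2)=1/2$, inequality (5) gives
$$\|W-W^{[t]}\|_F\le t^{-1/2}\big(\tau_0^{1/p}+\tau_1^{1/q}+\tau_2^{1/q}\big)\lesssim\eta/\sqrt t.\tag{10}$$
The last step uses $\tau_0+\tau_1+\tau_2\lesssim\eta\lesssim1$.

We have $W^{[t]}=W$ once $t^{\min\{\alpha,\beta\}}\ge n$. Put $Z_t=W^{[2t]}-W^{[t]}$, $Y=W^{[1]}$ and $E=Y-W_0$. This gives the decomposition and part 1.

The support of $E$ is as stated. By (10) and Lemma 4.1,
$$\|E\|_{L_1}\lesssim\eta,\qquad \|E\|_F^2\lesssim\eta+\eta^2\lesssim\eta .$$
At most $s$ rows of $E$ outside $S_1$ are nonzero. Applying $z\le z^q+z^2$ to $z=\sqrt s\|W_{a,:}\|$, we get
$$\sum_{a\notin S_1}\|E_{a,:}\|\le\sqrt s\,\big(\tau_1+\|H\|_F^2\big)+\sqrt s\,\|W-Y\|_F\lesssim\sqrt s\,\eta .$$
The columns are treated likewise, which proves part 2.

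For part 3, note that $(I-P_U)Y=(I-P_U)E$ and $Y(I-P_V)=E(I-P_V)$. Split the singular value decomposition of $Y$ as $Y'+Y''$, where $Y'$ contains the singular values that are at least $\sigma_r/2$. Since $Y'=Y(Y')^\dagger Y$,
$$\|(I-P_U)Y'(I-P_V)\|_*\le\|E(Y')^\dagger E\|_*\le2\|E\|_F^2/\sigma_r .$$
If $i\le r$ and $\sigma_i(Y)<\sigma_r/2$, then $\sigma_i(Y)\le2(\sigma_i-\sigma_i(Y))^2/\sigma_r$. Mirsky's inequality therefore gives
$$\|Y''\|_*\le2\|E\|_F^2/\sigma_r+\sum_{i>r}\sigma_i(W).$$
By A1, $\|E\|_F^2/\sigma_r\lesssim\sqrt r\,\eta$. Finally, $(\sqrt r\,\sigma_r(W))^p\le P(W)\le J(W_0)\lesssim1$, so
$$\sum_{i>r}\sigma_i(W)\le(\sqrt r\,\sigma_r(W))^{1-p}\sqrt r\,\tau_0\lesssim\sqrt r\,\eta .$$
This proves part 3. ∎

Fix $e\in\{1,\mathbf i,\mathbf j,\mathbf k\}$ and let $\epsilon_1,\dots,\epsilon_m$ be independent random signs. Define
$$\Xi=\frac1m\sum_l\epsilon_l\,e\,\varphi_{i_l}\psi_{j_l}^T,\qquad\text{so that}\qquad \langle\Xi,H\rangle=\frac1m\sum_l\epsilon_lH_e[x_l].$$
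Here $H_e[x]$ is the real $e$-component of $H[x]$.

Let $\Pi_1,\Pi_2$ be the coordinate projections onto $S_1,S_2$. Since $\Pi_1U=U$ and $\Pi_2V=V$, the map
$$\mathcal T(Z)=P_UZ\Pi_2+(\Pi_1-P_U)ZP_V$$
is an orthogonal projection. Lemma 4.3 bounds $\Xi$ in the norms that pair with Lemma 4.2.

**Lemma 4.3 (Bounds for $\Xi$).** *Let $m\ge rs$. With probability at least $1-Cn^{-4}$, the following hold.*

1. *For every $k\le n$, every $k\times k$ submatrix of $\Xi$ has Frobenius norm $\lesssim k/\sqrt m$ and spectral norm $\lesssim\sqrt{k/m}+k/m$.*
2. *Every row of $\Xi V$ and every column of $U^*\Xi$ has norm $\lesssim\sqrt{r/m}$.*
3. *We have $\|\mathcal T(\Xi)\|_{L_\infty}\lesssim\sqrt{rs/m}$.*

*Proof.* Each entry of $\Xi$ is an average of centered terms of modulus at most $2$. By A2, each row of $\Xi V$ and each column of $U^*\Xi$ is an average of centered vectors of norm at most $\mu\sqrt{2r}$. Theorem 2.1 gives the Frobenius bound and part 2.

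For the spectral bound, apply Theorem 2.2 to $z_l=(\varphi_{i_l},\epsilon_l\psi_{j_l})\in\mathbb R^{2n}$. These vectors satisfy $\mathbb Ez_lz_l^T=I$, and $\bar e\,\Xi$ is an off-diagonal block of $m^{-1}\sum_lz_lz_l^T-I$. With $k_*=m/(CL^4)$, it follows that every $k\times k$ submatrix with $k\le k_*$ has norm at most $\sqrt{k/k_*}$.

If $k>k_*\ge1$, divide the submatrix into blocks of order at most $\lfloor k_*\rfloor$. Each block has norm at most $1$, so the submatrix has norm at most $4k/k_*$. If $k_*<1$, the trivial bound $2k$ is at most $2k/k_*$. This proves part 1.

For part 3, let $F=e'\varphi_i\psi_j^T$ with $e'\in\{1,\mathbf i,\mathbf j,\mathbf k\}$. By A2,
$$\|\mathcal T(F)\|_F^2\le\|U^*\varphi_i\|^2\|\Pi_2\psi_j\|^2+\|\Pi_1\varphi_i\|^2\|V^*\psi_j\|^2\le4\mu^2rs .$$
The $e'$-component of $\mathcal T(\Xi)$ at the pixel $(i,j)$ is the average of the terms
$$\epsilon_l\langle\mathcal T(F),F_l\rangle=\epsilon_l\langle\mathcal T(F),\mathcal T(F_l)\rangle,\qquad F_l=e\varphi_{i_l}\psi_{j_l}^T .$$
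The right side shows that each term is bounded by $4\mu^2rs$. The left side and Parseval's identity show that its second moment is at most $4\mu^2rs$. Theorem 2.1 and $m\ge rs$ give part 3.

In total we have used $O(n^2)$ events, each with failure probability at most $n^{-6}$. ∎

Let $\mathcal K$ be the set of matrices $(W-W_0)/\|W-W_0\|_{L_1}$ with $W\in\mathcal D\setminus\{W_0\}$. Lemma 4.4 combines the last two lemmas and is the main step toward Theorem 4.1.

**Lemma 4.4 (Complexity of the normalized errors).** *If $m\ge M$, then $\mathbb E\sup_{H\in\mathcal K}|\langle\Xi,H\rangle|\lesssim\sqrt{M/m}$.*

*Proof.* Work on the event of Lemma 4.3, and decompose $H=W-W_0$ as in Lemma 4.2. Write
$$E=\mathcal T(E)+(I-\Pi_1)EP_V+P_UE(I-\Pi_2)+(I-P_U)E(I-P_V).$$
The first two terms satisfy
$$|\langle\Xi,\mathcal T(E)\rangle|\le\|\mathcal T(\Xi)\|_{L_\infty}\|E\|_{L_1}\lesssim\eta\sqrt{rs/m},$$
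$$|\langle\Xi,(I-\Pi_1)EP_V\rangle|\le\max_a\|(\Xi V)_{a,:}\|\sum_{a\notin S_1}\|E_{a,:}\|\lesssim\eta\sqrt{rs/m}.$$
The third term is treated like the second. The fourth is supported on a submatrix of size at most $2s\times2s$ and has nuclear norm $\lesssim\sqrt r\,\eta$. By the spectral bound, it also contributes $\lesssim\eta\sqrt{rs/m}$.

For $Z_t$ we may use either the Frobenius bound or the spectral bound. This gives
$$|\langle\Xi,Z_t\rangle|\lesssim\eta\,\min\left\{\sqrt{\frac{k_t^2}{tm}},\ \sqrt{\frac{k_t\rho_t}{tm}}+\frac{k_t}{m}\sqrt{\frac{\rho_t}{t}}\right\}\le2\eta\sqrt{\frac Mm},$$
by (3) and $m\ge M$. Summing over $t$ yields $|\langle\Xi,H\rangle|\lesssim\eta\sqrt{M/m}$.

Outside the event, $|\langle\Xi,H\rangle|\le\|H\|_{L_\infty}\le n^2\eta$. This adds at most $Cn^{-2}\lesssim\sqrt{M/m}$ to the expectation. ∎

**Theorem 4.1 (Exact recovery).** *Let $p,q\in(0,1]$ and $\lambda\in[1/\mu,\mu]$. There is a constant $C=C(p,q)$ with the following property. If $m\ge\Lambda^CM$, then with probability at least $1-n^{-2}$,*
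$$\|W-W_0\|_{L_1}\le\frac{16}m\sum_{l=1}^m|W[x_l]-W_0[x_l]|\qquad\text{for all }W\in\mathcal D.\tag{11}$$
*In particular, $W_0$ is the unique global minimizer of (2).*

*Proof.* Consider first a batch of $m_0\ge M$ samples, and put
$$\Delta=\sum_{e\in\{1,\mathbf i,\mathbf j,\mathbf k\}}\ \sup_{H\in\mathcal K}\Big|\frac1{m_0}\sum_{l\le m_0}|H_e[x_l]|-\mathbb E|H_e[x_1]|\Big| .$$
By symmetrization and the contraction principle [20, Lemma 6.3 and Theorem 4.12], the expectation of each summand is at most four times the quantity in Lemma 4.4. We can therefore choose $m_0=\lceil\Lambda^{C'}M\rceil$ so that $\mathbb E\Delta\le1/32$.

Call the batch good if $\Delta\le1/2$. This has probability at least $15/16$. Every quaternion $z$ satisfies $|z|\le\sum_e|z_e|\le2|z|$. Hence a good batch has
$$\sum_{l\le m_0}|H[x_l]|\ge m_0/4\qquad\text{for all }H\in\mathcal K .$$

Now form $\kappa=\lfloor m/m_0\rfloor$ disjoint batches. The probability that at least half are bad is at most $2^\kappa16^{-\kappa/2}=2^{-\kappa}$. This is at most $n^{-2}$ when $C$ is large. Otherwise,
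$$\sum_{l\le m}|H[x_l]|\ge\kappa m_0/8\ge m/16\qquad\text{for all }H\in\mathcal K,$$
which is (11). A feasible $W$ with $J(W)\le J(W_0)$ makes the right side of (11) zero, so $W=W_0$. ∎

**Corollary 4.1 (Noisy observations).** *Let $y_l=W_0[x_l]+\xi_l$. Assume the hypotheses of Theorem 4.1, and let $\mathcal E$ be the event (11).*

1. *Suppose $m^{-1}\sum_l|\xi_l|\le\varsigma$. Let $\widehat W$ minimize $J$ subject to $\|W\|_{L_\infty}\le B$ and $m^{-1}\sum_l|W[x_l]-y_l|\le\varsigma$. On $\mathcal E$, we have $\|\widehat W-W_0\|_{L_1}\le32\varsigma$.*
2. *Suppose the real components of the $\xi_l$ are independent $N(0,\varsigma^2)$ variables, independent of the pixels. Let $\widehat W$ minimize $\sum_l|W[x_l]-y_l|^2$ over $\mathcal D$. Then*
$$\mathbb E\big[\|\widehat W-W_0\|_{L_1}\mathbf 1_{\mathcal E}\big]\lesssim\varsigma\sqrt{M/m}.$$

*Proof.* In part 1, $W_0$ is feasible, so $\widehat W\in\mathcal D$. Apply (11) and the triangle inequality.

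In part 2, put $\eta=\|\widehat W-W_0\|_{L_1}$ and
$$\Delta'=\sup_{H\in\mathcal K}\Big|\frac1m\sum_l\operatorname{Re}\big(\bar\xi_lH[x_l]\big)\Big| .$$
On $\mathcal E$, the Cauchy–Schwarz inequality and the optimality of $\widehat W$ give
$$(\eta/16)^2\le\frac1m\sum_l\big|\widehat W[x_l]-W_0[x_l]\big|^2\le2\eta\Delta' .$$
Thus $\eta\le512\Delta'$. Condition on the absolute values of the noise components, whose maximum has mean at most $C\varsigma\sqrt L$. The contraction principle and Lemma 4.4 give $\mathbb E\Delta'\lesssim\varsigma\sqrt{M/m}$. ∎

### 4.2 Lower bound for GSLR

We now construct a second image that matches the observations and has smaller penalties. Lemma 4.5 approximates an image with few nonzero pixels by one with few frequencies. It is iterated in Lemma 4.6.

**Lemma 4.5 (Compression).** *There is an absolute constant $C_1$ with the following property. Let $Y\in\mathbb H^{n\times n}$ have entries of modulus at most $1$. Suppose it has at most $N'$ nonzero entries, and at most $D$ in each row and column. Let $k_1,k_2\le n$ be positive integers with*
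$$\min\{k_1,k_2\}\ge C_1DL,\qquad k_1k_2\ge C_1N'L^2 .$$
*Then there is a matrix $W$ with at most $k_1$ nonzero rows and $k_2$ nonzero columns such that*
$$\operatorname{rank}W\le\operatorname{rank}Y,\qquad \max_x|W[x]-Y_x|\le\frac14,\qquad \|W\|_F^2\le\frac{8N'}{k_1k_2}.$$

In this lemma and below, $k_1$ and $k_2$ are free integer parameters, distinct from the function $k_t$ in (3).

*Proof.* Let $\varphi^a$ and $\psi^b$ denote the columns of $\Phi$ and $\Psi$. Draw $k_1$ indices $a$ and $k_2$ indices $b$ independently and uniformly. Let $D_1,D_2$ be the diagonal matrices of their multiplicities. Define
$$K_1=\frac{\Phi D_1\Phi^T}{k_1},\qquad K_2=\frac{\Psi D_2\Psi^T}{k_2},\qquad W=\frac{D_1\Phi^TY\Psi D_2}{k_1k_2}.$$
Then $\mathbb EK_1=\mathbb EK_2=I$, and the image of $W$ is $K_1YK_2$. The claims on support and rank are immediate.

Each diagonal entry of $D_h$, $h=1,2$, has second moment at most $2k_h/n$. Hence $\mathbb E\|W\|_F^2\le4N'/(k_1k_2)$, and the Frobenius bound holds with probability at least $1/2$.

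Put $Y'=K_1Y$. Its $i$th row is the average of $k_1$ independent copies of $\varphi^a(i)(\varphi^a)^TY$. We apply Theorem 2.1 to three quantities, with the following bounds.

| Quantity | Mean | $v$ | $R$ |
|---|---|---|---|
| $Y'_{ij}$ | $Y_{ij}$ | $2D$ | $2D$ |
| $Y'_{i,:}$ | norm at most $\sqrt D$ | $2N'$ | $2\sqrt{DN'}$ |
| $Y'_{i,:}\psi^b$ | modulus at most $\sqrt2D$ | $4DN'$ | $3N'$ |

Let $\Gamma=D+LN'/k_1$. Using $DL/k_1\le1/C_1$, we obtain for all $i,j,b$ that
$$|Y'_{ij}-Y_{ij}|\le C/\sqrt{C_1},\qquad \|Y'_{i,:}\|^2\le C\Gamma,\qquad |Y'_{i,:}\psi^b|\le C\Gamma .$$

Now condition on $K_1$. The entry $(Y'K_2)_{ij}$ is the average of $k_2$ independent copies of $(Y'_{i,:}\psi^b)\psi^b(j)$. These have mean $Y'_{ij}$, and we may take $v,R\le C\Gamma$. Since $\Gamma L/k_2\le2/C_1$, Theorem 2.1 gives $|(Y'K_2)_{ij}-Y'_{ij}|\le C/\sqrt{C_1}$.

The total failure probability of these estimates is at most $4n^{-4}<1/2$. For large $C_1$, some realization therefore has all the required properties. ∎

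By Chernoff's inequality, with probability at least $1-n^{-2}$ every pixel row and pixel column contains at most
$$d=\lceil C(m/n+L)\rceil\tag{12}$$
points of $\Omega$. This is the only property of $\Omega$ used in the lower bounds, and we assume it from now on.

**Lemma 4.6 (Interpolation).** *Let $w\ge1$ and $k_1,k_2\le n$ be integers with*
$$\min\{k_1,k_2\}\ge C_1dwL,\qquad k_1k_2\ge C_1mwL^2 .$$
*There are matrices $W^{(0)},W^{(1)},\dots$, each with at most $k_1$ nonzero rows and $k_2$ nonzero columns, such that*
$$\operatorname{rank}W^{(j)}\le\frac mw+d^2,\qquad \|W^{(j)}\|_F\le4^{-j}B_0\sqrt{\frac{8mw}{k_1k_2}},\qquad \|W^{(j)}\|_{L_\infty}\le\frac54\,4^{-j}B_0 .$$
*For every $j$, the images of $W_0$ and $\sum_{h<j}W^{(h)}$ differ by at most $4^{-j}B_0$ on $\Omega$.*

*Proof.* We first extend arbitrary data $y$ on $\Omega$, with $|y|\le1$, to a matrix of low rank.

Consider the pixel rows that meet $\Omega$. Call two of them adjacent if they have samples in a common column. Each has at most $d(d-1)$ neighbors, so the rows can be properly colored with $d^2$ colors. Divide each color class into groups of $w$ rows and at most one smaller group. There are at most $m/w+d^2$ groups.

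Extend $y$ by zero, and replace each row in a group by the sum of all rows in that group. Call the result $Y$. The rows in a group have their samples in disjoint sets of columns. Hence $Y=y$ on $\Omega$ and $|Y_{ij}|\le1$. The rank of $Y$ is at most the number of groups. It has at most $mw$ nonzero entries, and at most $dw$ in each row and column.

Lemma 4.5 therefore applies with $N'=mw$ and $D=dw$. At step $j$, apply this construction to the current residual divided by $4^{-j}B_0$. Multiply the result by $4^{-j}B_0$ to obtain $W^{(j)}$. ∎

**Theorem 4.2 (Matching lower bound).** *Let $p,q\in(0,1]$. There is a constant $C=C(p,q)$ with the following property. If $m\le\Lambda^{-C}M$, then with probability at least $1-n^{-2}$ there is a feasible point $W$ of (2) with*
$$P(W)\le\tfrac12P(W_0),\qquad Q_1(W)\le\tfrac12Q_1(W_0),\qquad Q_2(W)\le\tfrac12Q_2(W_0).$$
*Consequently, for every $\lambda>0$, every minimizer $\widehat W$ of (2) satisfies $\|\widehat W-W_0\|_{L_1}\ge1/(6\mu^4)$.*

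*Proof.* Let $t$ attain the maximum in (3). Write $k=k_t$, $\rho=\rho_t$ and $\theta=m/M\le\Lambda^{-C}$. Since $1\le m\le\theta k^2/t$, we have $k\ge\theta^{-1/2}$. We choose the parameters of Lemma 4.6 so that
$$k_1,k_2\le\lceil k\rceil,\qquad \frac{mw}{k_1k_2}\le\frac{2\theta}t,\qquad \operatorname{rank}W^{(j)}\lesssim\rho.\tag{13}$$
For large $C$, the middle inequality implies the second hypothesis of that lemma.

*Case 1: $\rho\ge t$.* Here $m=\theta k\min\{k,\rho\}/t$. Take
$$w=1,\qquad k_2=\lceil k\rceil,\qquad k_1=\min\{k_2,\lceil C_2L^2\rho\rceil\},$$
with a large absolute constant $C_2$. Then $m/(k_1k_2)\le\theta/t$ and $m/n\le\theta k_1$. For small $\theta$ we also have $k_1\ge C_2L^2$. By (12), $k_1\ge C_1dL$. Each $W^{(j)}$ has rank at most $k_1\lesssim\rho$.

*Case 2: $\rho<t$.* Here $m\le\theta k\sqrt{\rho/t}\le\theta k\le n$, so $d\le CL$. Take
$$w=\lceil m/\rho\rceil,\qquad k_1=k_2=\lceil k\rceil .$$
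Since $w\le m\le\theta k$, we have $k_1\ge C_1dwL$ for small $\theta$. Moreover,
$$mw\le m+m^2/\rho\le(\theta+\theta^2)k^2/t .$$
Each $W^{(j)}$ has rank at most $\rho+d^2\lesssim\rho$.

In both cases (13) holds. The sum $W=\sum_{j\ge0}W^{(j)}$ matches all observations and satisfies $\|W\|_{L_\infty}\le\frac53B_0\le B$. Note that
$$(\rho/r)^{1-p/2}=t^{p/2},\qquad (k/s)^{1-q/2}\le t^{q/2}.$$
Subadditivity, (4) and (13) give $P(W)\lesssim\theta^{p/2}$ and $Q_1(W),Q_2(W)\lesssim\theta^{q/2}$. By (7), the first claim follows for large $C$.

A minimizer thus satisfies
$$J(W_0)-J(\widehat W)\ge\tfrac12J(W_0)\ge\frac{1+2\lambda}{2\mu}.$$
Inequality (8) gives the second claim. ∎

Theorems 4.1 and 4.2 identify $M$ as the sample complexity of GSLR, up to powers of $\mu\log n$. We can now read off the admissible exponents.

**Corollary 4.2 (Threshold for the exponents).** *If $\alpha+2\beta\le1$, then $M=rs$ for all $r\le s\le n$. If $\alpha+2\beta>1$, then for $r=1$ and $n=s^2$,*
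$$M\ge s^{1+(\alpha+2\beta-1)/2}.$$
*For $p=q$, the first case occurs exactly when $p\le1/2$.*

*Proof.* If $\alpha+2\beta\le1$, then for all $t\ge1$,
$$M(t)\le\max\big\{rs\,t^{\alpha+\beta-1},\ \sqrt r\,s\,t^{(\alpha+2\beta-1)/2}\big\}\le rs=M(1).$$
In the other case take $t=s$. Then $k_t=s^{1+\beta}$ and $\rho_t=s^\alpha\le t$, so
$$M(s)=\min\big\{s^{1+2\beta},\,s^{1+\beta+(\alpha-1)/2}\big\}=s^{1+(\alpha+2\beta-1)/2}.$$
For $p=q$, the condition reads $3p\le2-p$. ∎

### 4.3 Lower bound for the entrywise model

Call $f:[0,\infty)\to[0,\infty)$ *admissible* if it is nondecreasing and not identically zero, $f(0)=0$, and $u\mapsto f(\sqrt u)$ is concave.

After subtracting a constant, the log-determinant, Schatten, logarithm, Laplace and ETP surrogates of [1] are admissible, with or without the smoothing $x\mapsto\sqrt{x^2+\varepsilon^2}$ used there. So are the Huber function and the indicator of $x>0$. The latter gives the rank and the number of nonzero entries.

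**Theorem 4.3 (Barrier for entrywise sparsity).** *Suppose that at least $N$ entries of $W_0$ have modulus at least $1/(\mu\sqrt N)$, and let $p\in(0,1]$. There is a constant $C=C(p)$ with the following property. If*
$$m\le\Lambda^{-C}\min\{N,rn\},$$
*then with probability at least $1-n^{-2}$, every minimizer $\widehat W$ of (1) satisfies*
$$\|\widehat W-W_0\|_F\ge\frac1{4\mu}.$$
*This holds simultaneously for all $\lambda>0$ and all admissible $g$, with $f(x)=x^p$. If $r\ge\Lambda^C$, it also holds for all admissible $f$. It remains true if the constraint $\|W\|_{L_\infty}\le B$ is added to (1).*

*Proof.* Let $\theta=\Lambda^{-c}$ with a large absolute constant $c$. Put $R=\min\{N,rn\}$ and $r'=\max\{r,\theta^{-3}\}$. We may assume $m\le\theta^6R$. We first construct a feasible $W$ with at most $N/2$ nonzero entries and
$$\operatorname{rank}W\le r'/2,\qquad \|W\|_F\lesssim\sqrt{m/R},\qquad \|W\|_{L_\infty}\le B.\tag{14}$$

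*Approximate interpolation.* Let
$$u=\min\{r',\sqrt R\},\qquad k_1=\lceil\theta u\rceil,\qquad k_2=\lceil\theta R/u\rceil .$$
Then $\theta^{-3}\le u\le R/u\le n$. Hence $k_1\ge\theta^{-2}$ and $m/n\le\theta^5k_1$, and (12) gives $d\le\theta k_1$. Also $k_1k_2\ge\theta^2R\ge\theta^{-4}m$. Lemma 4.6 therefore applies with $w=1$.

Let $W'$ be the sum of its first $j_0=\lceil\log_4(24n^3)\rceil$ terms. The residual $z$ on $\Omega$ satisfies $\max|z|\le B_0/(24n^3)$.

*Exact correction.* Apply Theorem 2.2 with $\delta=1/2$ to $k_1$ random columns of $\Phi$. It provides an average $K$ of $k_1$ matrices $\varphi^a(\varphi^a)^T$ whose principal submatrices of order at most $d$ have all eigenvalues at least $1/2$.

By solving one linear system for each pixel column, we find $Y$ supported on $\Omega$ with $KY=z$ on $\Omega$ and $\|Y\|_F\le2n\max|z|$. The coefficient matrix of the image $KY$ has at most $k_1$ nonzero rows. Since $\|K\|\le n$, its Frobenius norm is at most $2n\max|z|$. The absolute values of its real coordinates thus sum to at most $4n^2\max|z|$.

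Minimize this sum over all matrices supported on the same rows and having the same pixel values on $\Omega$. This is a linear program with at most $4m$ equations. It has a solution $W''$ with at most $4m$ nonzero real coordinates, and
$$\|W''\|_F\le\frac{B_0}{6n},\qquad \|W''\|_{L_\infty}\le\frac{B_0}{3n}.$$

The matrix $W=W'+W''$ matches the observations. Its rank is at most $(j_0+1)k_1\le r'/2$, and it has at most $j_0k_1k_2+4m\le N/2$ nonzero entries. Its $L_\infty$ norm is at most $2B_0$. The Frobenius bound in (14) follows from Lemma 4.6 and $1/n\le\sqrt{m/R}$.

*Comparison of objective values.* Put
$$u_0=\frac1{\mu\sqrt r},\qquad v_0=\frac1{\mu\sqrt N},\qquad \Theta=rf(u_0)+\lambda Ng(v_0)>0 .$$
For large $C$, (14) gives $\|W\|_F\le1/(2\mu)$. Concavity of $g(\sqrt{\cdot})$ then yields
$$\sum_{a,b}g(|W_{ab}|)\le\frac N2\,g\Big(\|W\|_F\sqrt{2/N}\Big)\le\frac N2\,g(v_0).$$
If $r'=r$, the same argument gives $\sum_if(\sigma_i(W))\le\frac r2f(u_0)$. If $f(x)=x^p$, this inequality holds for every $r$, by (4), (14) and $r'\lesssim r$. So the objective value of $W$ is at most $\Theta/2$.

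Conversely, admissibility gives
$$f(x)\ge f(u_0)\min\{1,x/u_0\}^2\ge f(u_0)\big(1-2(u_0-x)_+/u_0\big).$$
For any matrix $Z$, A1 and Mirsky's inequality give $\sum_{i\le r}(u_0-\sigma_i(Z))_+\le\sqrt r\,\|Z-W_0\|_F$. The same reasoning applies to $g$ and the $N$ large entries of $W_0$. Hence the objective value of $Z$ is at least
$$\big(1-2\mu\|Z-W_0\|_F\big)\,\Theta .$$
For a minimizer this is at most $\Theta/2$, which proves the theorem. ∎

For the images built from (6), we have $N=s^2$. Model (1) then needs about $\min\{s^2,rn\}$ pixels, while GSLR with $p=q=1/2$ needs about $rs$.

## 5 Examples

### 5.1 Dependence on the exponent

Take $r=1$, $n=s^2$ and $p=q$. Each prior alone needs about $s^2$ pixels for the images built from (6).

For $p>1/2$, the inner maximum in (3) equals $k_t\sqrt{\rho_t/t}$. It increases up to $t=s^{1/\alpha}$ and does not increase afterwards. At that point it equals $s^{3-1/p}$, which is at most $k_t^2/t=s^{5-2/p}$. Therefore
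$$M=s^{\max\{1,\ 3-1/p\}}.$$

| Model | Pixels, up to logarithmic factors |
|---|---|
| GSLR, $p=q\le1/2$ | $s$ |
| GSLR, $p=q=0.6$ | $s^{4/3}$ |
| GSLR, $p=q=0.7$ | $s^{11/7}$ |
| GSLR, $p=q=1$ | $s^2$ |
| Model (1), any Schatten exponent in $(0,1]$ | at least $s^2$ |

### 5.2 The role of the amplitude bound

The amplitude constraint cannot be deleted from Theorem 4.1. Let $n=s$ be a power of two, and let $\Phi=\Psi$ be the Sylvester–Hadamard matrix. Take $r=1$, $p=q=1/2$ and $\lambda=2$, so that $M=n$.

Let $u=n^{-1/2}(\epsilon,-\epsilon)$, where $\epsilon$ is a random sign vector of length $n/2$, and let $W_0=uu^T$. By Hoeffding's inequality, Assumption 3.1 holds with $\mu=O(\log n)$ for most $\epsilon$. We have $J(W_0)=5$.

Let $o=n^{-1/2}(1,\dots,1)^T$ and $W'=(u+o)(u+o)^T$. Half of the entries of $u+o$ vanish, and direct calculation gives
$$J(W')=\sqrt2+4\cdot2^{-1/4}<4.8,\qquad \|W'-W_0\|_F^2=3 .$$
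Since $\Phi o$ is supported on the first coordinate, the images of $W'$ and $W_0$ differ only in the first row and column.

Let $Z$ be the coefficient matrix of this difference restricted to $\Omega$. It has rank at most $2$, so $J(Z)\le6\|Z\|_F^{1/2}$ by (4). Also $\mathbb E\|Z\|_F^2\le3m/n^2$. The matrix $W'-Z$ matches all observations. If $m\le cn^2$ for a small absolute constant $c$, then $J(W'-Z)<5$ with probability at least $0.9$.

Without the amplitude bound, this model therefore needs a constant fraction of all $n^2$ pixels. With the bound, about $n$ pixels suffice.

## 6 Conclusion

We have determined the sample complexity of the GSLR inpainting model for all exponents $p,q\in(0,1]$ and all dimensions, up to powers of $\mu\log n$. Low rank and sparsity together give exact and stable recovery at the order $rs$, for all dimensions, precisely when $p/(2-p)+2q/(2-q)\le1$. Penalizing rows and columns is essential for this gain, since entrywise sparsity leaves the barrier $\min\{s^2,rn\}$ in place. Whether the minimizer of GSLR can be computed efficiently at the optimal number of samples remains open.
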